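# Optimal Learning of the Average of Non-Identical Quantum States

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the task of learning the average of $T$ unknown $d$-dimensional quantum states from a single copy of each. De Palma, Fanizza, Mowry and O'Donnell left its sample complexity open. We show that, when the average has rank at most $r$, $T=\Theta((rd+\log(1/\delta))/\varepsilon^2)$ systems are necessary and sufficient for trace distance $\varepsilon$ with probability $1-\delta$, as for identical copies. This follows from an operator inequality: the state of a random half of the systems is at most $7^r$ times the corresponding tensor power of the average. The exponent is optimal in order, and the inequality transfers every high-confidence guarantee from identical copies to non-identical sources. We also determine the worst-case cost of heterogeneity over all testing problems, and we extend the transfer to adaptive algorithms that query non-identical channels.

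## 1. Introduction

Data are often pooled from sources that do not share a distribution. Examples include users in federated learning, sites in a survey, and successive runs of a device that drifts. Each source may supply too little data to be learned separately, and the natural target is then the average of the sources. Garg et al. (2023) studied this model for classical distributions, and De Palma et al. (2025) studied it for quantum states.

Let $\rho_1,\dots,\rho_T$ be unknown states on $\mathbb C^d$, that is, positive semidefinite matrices of trace one. The learner may perform any measurement on $T$ systems whose joint state is $\varrho$, and must estimate $\bar\rho$, where

$$\varrho=\rho_1\otimes\cdots\otimes\rho_T,\qquad \bar\rho=\frac1T\sum_{t=1}^T\rho_t. \tag{1}$$

No similarity among the $\rho_t$ is assumed. Diagonal states give the classical model with one draw from each distribution. Equal states give ordinary quantum state tomography.

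In ordinary tomography, $\Theta(d^2/\varepsilon^2)$ copies are necessary and sufficient for trace distance $\varepsilon$ (O'Donnell and Wright, 2016; Haah et al., 2017). The optimal algorithms measure the copies jointly, and their analyses use the fact that the input is a tensor power. De Palma et al. (2025) proved that testing whether $\bar\rho$ equals a given state can be done at the rate for identical copies. They describe the sample complexity of *learning* $\bar\rho$ as "completely open." They note that $O(d^3/\varepsilon^2)$ systems suffice, and ask whether the optimal tomography algorithms can retain their performance under model (1).

Other work on non-identical sources has a different scope. Zambrano (2026) obtains $O(r^2d/\varepsilon^2)$ for averages of rank $r$, measuring one system at a time and allowing the source to adapt to earlier outcomes. This is the best previous bound that we know for model (1). Fanizza et al. (2024) estimate averages of prescribed observables. Fawzi et al. (2024) allow correlated systems, but their target is a held-out system conditioned on the observed outcomes. Appendix A compares our main tool with de Finetti reductions and with classical results on sampling without replacement.

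We answer the question of De Palma et al. with optimal dependence on dimension, rank, accuracy and confidence. Section 2 shows that a random selection of the systems is dominated, as an operator, by identical copies of $\bar\rho$. Section 3 derives the optimal learning rates from this inequality. Section 4 shows that the worst-case cost of heterogeneity for testing is a factor of order $1+\sqrt{r/\log(1/\delta)}$. Section 5 treats non-identical channels. Section 6 discusses limitations, and Appendix B contains all proofs.

## 2. Dominating the Sampled State by Identical Copies

Choose $n$ of the $T$ systems uniformly without replacement, in random order. With $(T)_n=T(T-1)\cdots(T-n+1)$, their state is

$$\sigma_n=\frac1{(T)_n}\sum_{t_1,\dots,t_n\ \mathrm{distinct}}\rho_{t_1}\otimes\cdots\otimes\rho_{t_n}. \tag{2}$$

Sampling with replacement would give $\bar\rho^{\otimes n}$, but it would require several copies of some states. When $n$ is comparable to $T$, the two states can be far apart in trace distance. We therefore seek a one-sided comparison, in three steps.

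- After rescaling by $(T\bar\rho)^{-1/2}$, the $\rho_t$ become the effects of a measurement with $T$ outcomes. The sum in (2) then describes the event that $n$ applications of this measurement give distinct outcomes.
- Removing one outcome and using induction bounds the probability of this event in terms of the expected number of outcomes seen exactly once.
- For each outcome, the chance of being seen exactly once has an affine upper bound in its expected count. These bounds can be added although the effects do not commute, and the expected counts add up to $n$.

### 2.1 Model Assumptions

We write $A\preceq B$ when $B-A$ is positive semidefinite. The operator, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$. The trace distance is $\frac12\|\rho-\tau\|_1$. The fidelity is $F(\rho,\tau)=\|\sqrt\rho\sqrt\tau\|_1^2$, and $1-F$ is the infidelity. The letter $C$ denotes an absolute constant that may change between occurrences, and $\asymp$ means equality up to absolute constant factors. For a failure probability $\delta\in(0,1/3]$, we put $L=\log(1/\delta)$.

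We make two assumptions.

**A1)** The joint state is the product in (1), and the learner can select and reorder the systems.

**A2)** $\operatorname{rank}(\bar\rho)\le r$ for a known integer $1\le r\le d$.

Taking $r=d$ makes A2) vacuous. If the $\rho_t$ are drawn in advance from an arbitrary joint distribution, our results hold conditionally on their values.

### 2.2 $\bar\rho^{\otimes n}$ Dominates $\sigma_n$ up to a Factor Exponential in the Rank

Let $K(r,n,T)$ be the smallest number such that

$$\sigma_n\preceq K(r,n,T)\,\bar\rho^{\otimes n} \tag{3}$$

for every family of $T$ states, in any dimension, whose average has rank at most $r$.

**Theorem 1.** *For $1\le n\le T$,*

$$K(r,n,T)\le\prod_{m=T-n+2}^{T}\Big(1+\frac{er}{m}\Big)\le\Big(\frac{T}{T-n+1}\Big)^{er}. \tag{4}$$

*In particular, $K(r,n,T)\le7^r$ when $n\le\lceil T/2\rceil$. Further, for $r\le T$,*

$$K(r,T,T)\le e^{2r}\,(T/r)^{(r-1)/2}. \tag{5}$$

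The bounds do not depend on the eigenvalues of $\bar\rho$ or on the number of different states. Their exponents are linear in $r$, although a state on the support of $\bar\rho$ has up to $r^2-1$ parameters.

The probability of any event in a quantum experiment is the trace of the input state against a positive semidefinite operator. Thus (3) has the following immediate consequence.

**Corollary 2.** *Fix any procedure on $n$ systems and any measurable set $\mathcal B$ of outputs, which may depend on $\bar\rho$. Under A1) and A2), run the procedure on $n$ systems selected as in (2). Then*

$$\Pr(\text{output}\in\mathcal B)\le K(r,n,T)\,\Pr\nolimits_{\bar\rho^{\otimes n}}(\text{output}\in\mathcal B).$$

A procedure that fails with probability at most $7^{-r}\delta$ on $n$ identical copies therefore fails with probability at most $\delta$ when given $2n$ non-identical sources. One may also use all $T$ systems. For fixed $r$, the factor in (5) is polynomial in $T$, so exponential rates of decay of error probabilities are preserved.

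The next result determines the order of $\log K$ in every regime.

**Proposition 3.** *Let $r\ge2$, $2\le n\le T$ and $q=\min\{r,n\}$. Then*

$$\log K(r,n,T)\asymp q\log\Big(1+\frac{n}{T-n+q}\Big). \tag{6}$$

*Moreover, $K(r,T,T)\ge e^{-Cr}(T/r)^{(r-1)/2}$ for $2\le r\le T$.*

In particular, the power of $T$ in (5) is exact. The lower bounds use diagonal states, so noncommutativity does not change the order of $\log K$.

## 3. Optimally Estimating the Average State

We apply Corollary 2 to the method of Pelecanos et al. (2025), which reduces the tomography of mixed states to that of pure states. Identify vectors in $\mathbb C^d\otimes\mathbb C^r$ with $d\times r$ matrices. A purification of $\rho$ is then a matrix $X$ with $XX^\dagger=\rho$. We use the following result of Tang et al. (2025); see also Girardi et al. (2025).

> **Random purification.** For every $n$ and $r\le d$, there is a quantum channel that maps $\rho^{\otimes n}$ to $\mathbb E\,|X\rangle\langle X|^{\otimes n}$ for every state $\rho$ on $\mathbb C^d$ of rank at most $r$. Here $X$ is a uniformly random purification of $\rho$ in $\mathbb C^d\otimes\mathbb C^r$.

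Let $\gamma$ be the standard complex Gaussian law on $d\times r$ matrices. By Wick's formula, $\int|G\rangle\langle G|^{\otimes n}\gamma(\mathrm dG)/n!$ is the projection onto the symmetric subspace. The estimator is constructed as follows.

1. Select $n=\lceil T/2\rceil$ systems uniformly without replacement, in random order.
2. Apply the random purification channel to them.
3. Perform the measurement $|G\rangle\langle G|^{\otimes n}\gamma(\mathrm dG)/n!$, assigning an arbitrary nonzero outcome to the complement of the symmetric subspace. Set $Y=G/\sqrt n$.
4. Return $\hat\rho=YY^\dagger/\|Y\|_F^2$.

Step 3 is the measurement of Hayashi (1998), with a random length attached to its outcome. On identical copies, it yields a purification observed in Gaussian noise.

**Lemma 4.** *Apply Steps 2 and 3 to $\rho^{\otimes n}$, where $\operatorname{rank}(\rho)\le r$. The output can be represented as*

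$$Y=X+n^{-1/2}(\zeta X+Z). \tag{7}$$

*Here $XX^\dagger=\rho$, the entries of $Z$ are independent standard complex Gaussians, and the scalar $\zeta$ satisfies $\Pr(|\zeta|>C\sqrt x)\le e^{-x}$ for all $x\ge1$.*

Lemma 4 need not hold for non-identical inputs. Corollary 2 nevertheless transfers its tail bounds.

**Theorem 5.** *Under A1) and A2), with probability at least $1-\delta$,*

$$1-F(\hat\rho,\bar\rho)\le C\,\frac{rd+L}{T} \tag{8}$$

*and, simultaneously for all unit vectors $w\in\mathbb C^d$,*

$$\Big|\sqrt{w^\dagger YY^\dagger w}-\sqrt{w^\dagger\bar\rho w}\Big|\le C\sqrt{\frac{d+L}{T}}. \tag{9}$$

Together with lower bounds for identical copies, this settles the learning problem.

**Corollary 6.** *Let $d\ge2$, and let $\varepsilon$ and $\delta$ be smaller than suitable absolute constants. Under A1) and A2), the number of systems needed to learn $\bar\rho$ with probability $1-\delta$ is*

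$$\Theta\Big(\frac{rd+\log(1/\delta)}{\varepsilon^2}\Big)\ \text{for trace distance }\varepsilon,\qquad \Theta\Big(\frac{rd+\log(1/\delta)}{\varepsilon}\Big)\ \text{for infidelity }\varepsilon.$$

At $r=d$ and constant confidence, the bound $O(d^3/\varepsilon^2)$ improves to the optimal $O(d^2/\varepsilon^2)$.

Inequality (9) extends to model (1) a directional guarantee of the kind obtained for identical copies by Pelecanos et al. (2026). It gives $\|YY^\dagger-\bar\rho\|\le\varepsilon$ from $O((d+L)/\varepsilon^2)$ systems, with no restriction on the rank. This conclusion needs the linear exponent in Theorem 1. A factor $e^{r^2}$ would add $r^2$ to the numerator in (9).

## 4. Determining the Cost of Heterogeneity for Testing

Reducing the failure probability by a factor $7^r$ is cheap in tomography, but it can be expensive in other problems. For these we use a second comparison, whose exponent is quadratic in the sampling fraction $n/T$.

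**Theorem 7.** *Under A1) and A2), for $n\le T/2$ and every $0\preceq M\preceq I$,*

$$\operatorname{tr}(M\sigma_n)\le\exp\Big(\frac{4rn^2}{T^2}\Big)\sqrt{\operatorname{tr}(M\bar\rho^{\otimes n})}. \tag{10}$$

A testing problem consists of two disjoint, nonempty sets of states of rank at most $r$. Let $n^*(\delta)$ be the least number of identical copies with which one can decide which set contains the state, with worst-case error at most $\delta$. Let $T^*(\delta)$ be the least number of systems with which one can do so for $\bar\rho$ in model (1).

**Corollary 8.** *For every testing problem and every $\delta\le1/3$,*

$$n^*(\delta)\le T^*(\delta)\le C\Big(1+\sqrt{\frac{r}{\log(1/\delta)}}\Big)n^*(\delta). \tag{11}$$

*For every $r\ge2$ and $\delta\le1/3$, some testing problem with finite $n^*(\delta)$ attains the upper bound within an absolute constant factor.*

At constant confidence, heterogeneity thus costs at most a factor of order $\sqrt r$. Once $\delta\le e^{-r}$, it costs only a constant factor for every testing problem.

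## 5. Letting the Sources Be Channels

Suppose now that the sources are unknown quantum channels $\Phi_1,\dots,\Phi_T$ from dimension $d_1$ to dimension $d_2$. The target is $\bar\Phi=T^{-1}\sum_t\Phi_t$, and the assumptions become:

**A1′)** Each channel can be queried once, in an order chosen by the learner. The channels share no memory.

**A2′)** $\bar\Phi$ has Kraus rank at most a known $r\le d_1d_2$.

The learner may use entangled inputs, and may feed the output of one query into later queries. Since (3) is an operator inequality, it also covers these strategies.

**Theorem 9.** *Assume A1′) and A2′).*

*(i) Take any adaptive algorithm with $n\le T$ queries, and answer its queries with channels chosen uniformly without replacement. Every event has probability at most $K(r,n,T)$ times its probability when all queries are answered by $\bar\Phi$.*

*(ii) For $0<\varepsilon\le1$, one can learn $\bar\Phi$ to error $\varepsilon$ in diamond norm, with probability at least $1-\delta$, whenever*

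$$T\ge C\,\frac{rd_1d_2+d_1L}{\varepsilon^2}.$$

At constant confidence, part (ii) matches the rate for repeated queries to a single channel due to Mele and Bittel (2025) and Chen et al. (2025). Our proof follows the approach of Mele and Bittel through Choi states. That rate is optimal when $rd_2\ge2d_1$ (Chen et al., 2026).

## 6. Discussion

One copy of each of many unrelated states is as useful for learning their average, up to a constant factor, as the same number of copies of the average itself. The only change to the learning algorithm is a random selection of its inputs. The same reduction applies to any algorithm whose failure probability can be made exponentially small in the rank.

The results require the sources to be fixed before the learner's random selection. They do not cover sources that are entangled with each other or that react to measurement outcomes. The optimal estimator also uses a joint measurement, as do the optimal estimators for identical copies.

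Corollary 8 describes the worst testing problem, and particular problems can be cheaper. State certification is one example (De Palma et al., 2025). For spectrum estimation, Corollary 6 gives $O(d^2)$ systems at constant accuracy, and nearly quadratically many are needed even for identical copies (Fanizza et al., 2026). We have not determined whether the two models have the same complexity, up to constants, for that problem.

## References

Ahlswede, R. (1986). Arbitrarily varying channels with states sequence known to the sender. *IEEE Trans. Inform. Theory* 32.

Chen, K., Yu, N., and Zhang, Z. (2025). Quantum channel tomography and estimation by local test. arXiv preprint.

Chen, K., Zhang, Z., and Yu, N. (2026). Optimal lower bound for quantum channel tomography in away-from-boundary regime. arXiv preprint.

Chiribella, G., D'Ariano, G. M., and Perinotti, P. (2009). Theoretical framework for quantum networks. *Phys. Rev. A* 80.

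Christandl, M., König, R., and Renner, R. (2009). Postselection technique for quantum channels with applications to quantum cryptography. *Phys. Rev. Lett.* 102.

De Palma, G., Fanizza, M., Mowry, C., and O'Donnell, R. (2025). Non-iid hypothesis testing: from classical to quantum. arXiv:2510.06147.

Diaconis, P., and Freedman, D. (1980). Finite exchangeable sequences. *Ann. Probab.* 8.

Diakonikolas, I., Gouleakis, T., Peebles, J., and Price, E. (2018). Sample-optimal identity testing with high probability. *ICALP*.

Fanizza, M., O'Donnell, R., and Wadhwa, C. (2026). Spectrum estimation is almost as hard as tomography. arXiv:2607.29680.

Fanizza, M., Quek, Y., and Rosati, M. (2024). Learning quantum processes without input control. *PRX Quantum* 5.

Fawzi, O., Kueng, R., Markham, D., and Oufkir, A. (2024). Learning properties of quantum states without the IID assumption. *Nature Communications* 15.

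Garg, S., Pabbaraju, C., Shiragur, K., and Valiant, G. (2023). Testing with non-identically distributed samples. arXiv:2311.11194.

Girardi, F., Mele, F. A., and Lami, L. (2025). Random purification channel made simple. arXiv preprint.

Gurvits, L. (2008). Van der Waerden/Schrijver–Valiant like conjectures and stable (aka hyperbolic) homogeneous polynomials: one theorem for all. *Electron. J. Combin.* 15.

Gutoski, G., and Watrous, J. (2007). Toward a general theory of quantum games. *STOC*.

Haah, J., Harrow, A. W., Ji, Z., Wu, X., and Yu, N. (2017). Sample-optimal tomography of quantum states. *IEEE Trans. Inform. Theory* 63.

Han, Y., and Niles-Weed, J. (2024). Approximate independence of permutation mixtures. arXiv:2408.09341.

Hayashi, M. (1998). Asymptotic estimation theory for a finite-dimensional pure state model. *J. Phys. A* 31.

Lancien, C., and Winter, A. (2017). Flexible constrained de Finetti reductions and applications. *J. Math. Phys.* 58.

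Mele, A. A., and Bittel, L. (2025). Optimal learning of quantum channels in diamond distance. arXiv preprint.

O'Donnell, R., and Wright, J. (2016). Efficient quantum tomography. *STOC*.

Pelecanos, A., Spilecki, J., Tang, E., and Wright, J. (2025). Mixed state tomography reduces to pure state tomography. arXiv:2511.15806.

Pelecanos, A., Spilecki, J., Tang, E., and Wright, J. (2026). The Keyl–Werner algorithm is not optimal for spectrum estimation. arXiv preprint.

Scharnhorst, T., Spilecki, J., and Wright, J. (2025). Optimal lower bounds for quantum state tomography. arXiv:2510.07699.

Stam, A. J. (1978). Distance between sampling with and without replacement. *Statistica Neerlandica* 32.

Tang, E., Wright, J., and Zhandry, M. (2025). Conjugate queries can help. arXiv:2510.07622.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Yuen, H. (2023). An improved sample complexity lower bound for (fidelity) quantum state tomography. *Quantum* 7.

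Zambrano, L. (2026). Quantum tomography for non-iid sources. arXiv preprint.

## Appendix A. Relationship to Earlier Comparison Inequalities

The postselection technique of Christandl et al. (2009) bounds any permutation-invariant state on $n$ systems by $(n+1)^{d^2-1}$ times a fixed mixture of tensor powers. That mixture ranges over all states, so it does not directly control an error event defined by $\bar\rho$. Constrained versions weight the mixture by fidelity with the input (Lancien and Winter, 2017), and retain a prefactor $n^{O(d^2)}$. Theorem 1 concerns a smaller class of states. For that class it gives a single tensor power and, for half samples, a factor independent of $n$.

If the $\rho_t$ take only $k$ different values, the method of types gives $\sigma_T\preceq(T+1)^k\bar\rho^{\otimes T}$. This underlies the robustification technique of Ahlswede (1986). In model (1), all $T$ states may differ.

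Stam (1978) and Diaconis and Freedman (1980) compare classical sampling with and without replacement. Stam's bound on relative entropy has the same order $rn^2/T^2$ as the exponent in (10). Han and Niles-Weed (2024) bound the $\chi^2$-divergence between a classical permutation mixture and the corresponding product law by expressing it through the permanent of a doubly stochastic matrix. The proof of Theorem 7 starts from a quantum version of their representation. The removal of one index at a time in the proof of (5) resembles the induction that Gurvits (2008) uses for lower bounds on permanents.

## Appendix B. Proofs

### B.1 Proof of Theorem 1

We begin with two bounds on the probability that exactly one of several independent events occurs.

**Lemma 10.** *Let $p_1,\dots,p_n\in[0,\eta]$ with $\eta\le1$. Put $\lambda=\sum_ip_i$ and $\pi=\sum_ip_i\prod_{j\ne i}(1-p_j)$. For $\alpha\in(0,1]$ and $b=(1-\alpha)e^{-\alpha}$,*

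$$\pi\le b\lambda+\alpha^2e^{-\alpha}+(1-b)\eta. \tag{12}$$

*If $\eta<1$, then also*

$$\pi\le\frac1e\Big(1+\frac{\eta}{2(1-\eta)}\Big). \tag{13}$$

*Proof.* Let $u=\max\{\lambda-\eta,0\}$. For every $i$, we have $\prod_{j\ne i}(1-p_j)\le e^{-(\lambda-p_i)}\le e^{-u}$. Hence

$$\pi-b\lambda\le u(e^{-u}-b)+(\lambda-u)(e^{-u}-b).$$

The second term is at most $\eta(1-b)$, since $0\le\lambda-u\le\eta$ and $b\le1$. As a function of $u$, the first term has derivative $(1-u)e^{-u}-b$. This is nonnegative on $[0,\alpha]$ and nonpositive on $[\alpha,\infty)$. The first term is therefore at most its value $\alpha^2e^{-\alpha}$ at $u=\alpha$, which proves (12).

For (13), put $y_i=p_i/(1-p_i)$, $y=\eta/(1-\eta)$ and $v=\sum_iy_i$. The inequality $\log(1+x)\ge x/(1+x/2)$ for $x\ge0$ gives

$$\pi=\frac{v}{\prod_i(1+y_i)}\le v\exp\Big(-\frac{v}{1+y/2}\Big)\le\frac{1+y/2}{e}.\qquad\square$$

*Normalization.* Fix $r$. For a family $R=(R_1,\dots,R_T)$ of positive semidefinite matrices with arbitrary traces, define

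$$N_n(R)=\sum_{t_1,\dots,t_n\ \mathrm{distinct}}R_{t_1}\otimes\cdots\otimes R_{t_n}.$$

Let $c(n,T)$ be the least constant such that $N_n(R)\preceq c(n,T)S^{\otimes n}$ for every such family whose sum $S$ has rank at most $r$. Expanding $S^{\otimes n}$ shows that $c(n,T)\le1$. By definition,

$$K(r,n,T)\le k(n,T):=c(n,T)\frac{T^n}{(T)_n}. \tag{14}$$

Every $R_t$ is supported on the range of $S$. Restrict to that range and set $E_t=S^{-1/2}R_tS^{-1/2}$. Conjugation by $(S^{-1/2})^{\otimes n}$ shows that it suffices to bound $N_n(E)$ by a multiple of the identity. We have

$$\sum_tE_t=I,\qquad\sum_t\|E_t\|\le\sum_t\operatorname{tr}E_t\le r. \tag{15}$$

Let $E_{-t}$ be the family with $E_t$ removed. Its sum $I-E_t$ has rank at most $r$, so for $n\ge2$,

$$N_{n-1}(E_{-t})\preceq c(n-1,T-1)(I-E_t)^{\otimes(n-1)}. \tag{16}$$

Define

$$\Pi_t=\sum_{i=1}^n(I-E_t)^{\otimes(i-1)}\otimes E_t\otimes(I-E_t)^{\otimes(n-i)},\qquad \Lambda_t=\sum_{i=1}^nI^{\otimes(i-1)}\otimes E_t\otimes I^{\otimes(n-i)}.$$

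For fixed $t$, both operators are diagonal in the tensor power of an eigenbasis of $E_t$. Their diagonal entries are the quantities $\pi$ and $\lambda$ of Lemma 10, with $\eta=\|E_t\|$. Consequently,

$$\Pi_t\preceq b\Lambda_t+\big(\alpha^2e^{-\alpha}+(1-b)\|E_t\|\big)I. \tag{17}$$

*Proof of (4).* Let $n\ge2$. Separating the first tensor factor and using (16) gives

$$N_n(E)=\sum_tE_t\otimes N_{n-1}(E_{-t})\preceq c(n-1,T-1)\sum_tE_t\otimes(I-E_t)^{\otimes(n-1)}.$$

The left side is invariant under permutations of the tensor factors. Averaging over the $n$ positions of the separated factor yields

$$N_n(E)\preceq c(n-1,T-1)\,\frac1n\sum_t\Pi_t.$$

Take $\alpha=n/T$ in (17). By (15), $\sum_t\Lambda_t=nI$, and thus

$$\frac1n\sum_t\Pi_t\preceq\Big(b+\alpha e^{-\alpha}+\frac{(1-b)r}{n}\Big)I=e^{-\alpha}\Big(1+\frac rT\cdot\frac{e^\alpha-1+\alpha}{\alpha}\Big)I\preceq e^{-\alpha}\Big(1+\frac{er}T\Big)I.$$

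The last step uses $e^\alpha-1\le(e-1)\alpha$ on $[0,1]$. Next,

$$e^{-n/T}\le e^{-(n-1)/(T-1)}\le(1-1/T)^{n-1},\qquad \frac{T^n}{(T)_n}(1-1/T)^{n-1}=\frac{(T-1)^{n-1}}{(T-1)_{n-1}}.$$

Combining these relations gives

$$k(n,T)\le\Big(1+\frac{er}{T}\Big)k(n-1,T-1).$$

Iterating down to $k(1,T-n+1)=1$ proves the first inequality in (4). The second follows from $\sum_{m=T-n+2}^T1/m\le\log(T/(T-n+1))$. When $n\le\lceil T/2\rceil$, the resulting bound is at most $2^{er}<7^r$.

*Proof of (5).* Let $n=T>2r$. By (15), some $t$ has $\|E_t\|\le r/T$. Every summand of $N_T(E)$ contains this index in exactly one position. Grouping the summands by that position, and using (16) and (13), gives

$$N_T(E)\preceq c(T-1,T-1)\,\Pi_t\preceq c(T-1,T-1)\,\frac1e\Big(1+\frac{r}{2(T-r)}\Big)I.$$

Since $c(2r,2r)\le1$, iteration yields

$$c(T,T)\le e^{2r-T}\exp\Big(\frac r2\sum_{j=r+1}^{T-r}\frac1j\Big)\le e^{2r-T}(T/r)^{r/2}.$$

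Now (14) and $T^T/T!\le e^T/\sqrt T$ prove (5). If $r\le T\le2r$, then (5) follows directly from $K(r,T,T)\le T^T/T!\le e^{2r}$. $\square$

### B.2 Proof of Proposition 3

Write $K=K(r,n,T)$ and $u=T-n$.

*Upper bound.* Suppose first that $r\ge n$, so that $q=n$. By (14) and $c(n,T)\le1$,

$$\log K\le-\sum_{j=0}^{n-1}\log(1-j/T)\le-T\int_0^{n/T}\log(1-x)\,\mathrm dx\le\frac{n^2}{T}\le Cn\log(1+n/T).$$

Suppose next that $r<n$, so that $q=r$. By (4), $\log K\le\sum_{m=u+1}^T\log(1+er/m)$. Each term with $m\ge r$ is at most $2er/(m+r)$, and these terms total at most $2er\log(1+n/(u+r))$. The terms with $m<r$ total at most $\sum_{m=1}^r\log((1+e)r/m)\le3r$. They occur only when $u<r$, in which case $n/(u+r)\ge1/2$. This proves the upper bound in (6).

*Lower bound.* We use sources that are point masses on $\{1,\dots,q\}$, viewed as diagonal states. For any string, $K$ is at least the ratio of its probabilities under sampling without and with replacement.

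First assign one source to each of $1,\dots,q-1$, and all other sources to $q$. For the string $(1,\dots,q-1,q,\dots,q)$, the ratio is

$$\frac{T^{q-1}}{(T)_{q-1}}\Big(1-\frac{q-1}T\Big)^{-(n-q+1)}.$$

Using $-\log(1-x)\ge x$, we obtain

$$\log K\ge\frac{(q-1)(n-q/2)}T\ge\frac{qn}{4T}. \tag{18}$$

We next show that, with $x=T/(u+q)$,

$$K\ge e^{-Cq}x^{(q-1)/2}. \tag{19}$$

If $q>T/2$, this follows from $x\le2$ and $K\ge1$. Otherwise, split $T=\sum_{a=1}^qm_a$ and $u=\sum_{a=1}^qu_a$ into nonincreasing integer parts that are as equal as possible. Then $u_a\le m_a$. Assign $m_a$ sources to symbol $a$, and take a string containing $m_a-u_a$ copies of $a$. Its probability ratio is $\prod_af(m_a,u_a)/f(T,u)$, where, by Stirling's formula,

$$f(m,v)=\frac{m!}{v!\,m^{m-v}}\asymp\sqrt{\frac{m+1}{v+1}}\;e^{-(m-v)}(m/v)^v.$$

The last factor is read as $1$ when $v=0$. Therefore

$$K\ge e^{-Cq}\sqrt{\frac{u+1}{T+1}}\ \prod_a\sqrt{\frac{m_a+1}{u_a+1}}\ \exp\Big(-\sum_{a:\,u_a>0}u_a\log\frac{u_aT}{u\,m_a}\Big).$$

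Here $(m_a+1)/(u_a+1)\ge x/2$ and $(u+1)/(T+1)\ge1/(2qx)$. For $u>0$, we also have $qu_a/u\le e^{q/u}$ and $T/(qm_a)\le(1-q/T)^{-1}\le e^{2q/T}$. The sum in the exponent is thus at most $3q$, and it is empty when $u=0$. This proves (19).

Note that $1+n/(u+q)\le2x$. If $x$ exceeds a sufficiently large absolute constant $x_0$, then (19) gives the lower bound in (6). If $x\le x_0$, then $q\log(1+n/(u+q))\le x_0qn/T$, and (18) gives it. The final assertion is (19) with $n=T$. $\square$

### B.3 Proof of Lemma 4

Condition on the purification $X_0$ in the mixture produced by Step 2. The outcome $G$ has density $|\langle X_0,G\rangle|^{2n}/n!$ with respect to $\gamma$. This density involves only the coordinate along $X_0$, so

$$G=\sqrt\Gamma\,e^{i\theta}X_0+G_\perp.$$

Here $\Gamma$ has the $\mathrm{Gamma}(n+1,1)$ law, $\theta$ is a uniform phase, and $G_\perp$ is standard Gaussian on the orthogonal complement of $X_0$. The three are conditionally independent.

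Put $X=e^{i\theta}X_0$, and let $\xi$ be an independent standard complex Gaussian scalar. Given $X$, the matrix $Z=G_\perp+\xi X$ has law $\gamma$. Equation (7) holds with $\zeta=\sqrt\Gamma-\sqrt n-\xi$. Since $\sqrt\Gamma$ is distributed as the norm of a standard Gaussian vector in $\mathbb C^{n+1}$, Gaussian concentration gives the tail bound for $\zeta$. $\square$

### B.4 Proof of Theorem 5

We use the standard bounds for an $a\times b$ Gaussian matrix (Vershynin, 2018, Theorems 3.1.1 and 4.4.5, applied to real and imaginary parts). For $x\ge1$, each of

$$\|Z\|_F\le C\sqrt{ab+x},\qquad\|Z\|\le C\sqrt{a+b+x} \tag{20}$$

fails with probability at most $e^{-x}$.

First run Steps 2–4 on $\bar\rho^{\otimes n}$. Take $x=\log(3\cdot7^r/\delta)$, so that $x\le C(r+L)$. We have $\|X\|\le\|X\|_F=1$, $r\le d$ and $n\ge T/2$. By Lemma 4 and (20), with probability at least $1-7^{-r}\delta$,

$$\|Y-X\|_F^2\le C\frac{rd+L}T,\qquad\|Y-X\|^2\le C\frac{d+L}T. \tag{21}$$

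The matrices $X$ and $Y/\|Y\|_F$ purify $\bar\rho$ and $\hat\rho$. By Uhlmann's theorem,

$$1-F(\hat\rho,\bar\rho)\le1-\frac{|\langle X,Y\rangle|^2}{\|Y\|_F^2}=\min_{z\in\mathbb C}\|X-zY\|_F^2\le\|X-Y\|_F^2.$$

The left side of (9) equals $\big|\|Y^\dagger w\|_2-\|X^\dagger w\|_2\big|$, which is at most $\|Y-X\|$. Thus (21) implies (8) and (9).

The set of outcomes $Y$ that violate (8) or (9) depends on the sources only through $\bar\rho$. Its probability on $\bar\rho^{\otimes n}$ is at most $7^{-r}\delta$. By Theorem 1 and Corollary 2, its probability under model (1) is at most $\delta$. $\square$

### B.5 Proof of Corollary 6

The upper bounds follow from (8) and $\frac12\|\rho-\tau\|_1\le\sqrt{1-F(\rho,\tau)}$.

Identical copies are a special case of model (1). Scharnhorst et al. (2025) prove that learning states of rank at most $r$ in dimension $d\ge2$ to trace distance $\varepsilon$ requires $\Omega(rd/\varepsilon^2)$ copies, when $\varepsilon$ and the failure probability are below absolute constants.

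For the confidence term, take two pure states at trace distance $3\varepsilon$. An $\varepsilon$-accurate estimate distinguishes them. By Helstrom's formula, every test on $T$ copies has error at least

$$\tfrac12\Big(1-\sqrt{1-(1-9\varepsilon^2)^T}\Big)\ge\tfrac14(1-9\varepsilon^2)^T.$$

Hence $T=\Omega(L/\varepsilon^2)$. Finally, infidelity $\varepsilon$ implies trace distance at most $\sqrt\varepsilon$, which gives the lower bound for infidelity. Its term $\Omega(rd/\varepsilon)$ was first proved by Yuen (2023). $\square$

### B.6 Proof of Theorem 7

All states involved are supported on tensor powers of the range of $\bar\rho$. Restrict to these spaces, compressing $M$ accordingly. Put $\tau_j=\bar\rho^{\otimes j}$ and

$$Q_j=\operatorname{tr}\big(\sigma_j\tau_j^{-1/2}\sigma_j\tau_j^{-1/2}\big).$$

Apply the Cauchy–Schwarz inequality to $\tau_n^{1/4}M\tau_n^{1/4}$ and $\tau_n^{-1/4}\sigma_n\tau_n^{-1/4}$. Since $0\preceq M\preceq I$,

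$$\big(\operatorname{tr}(M\sigma_n)\big)^2\le Q_n\operatorname{tr}(M\tau_n^{1/2}M\tau_n^{1/2})\le Q_n\operatorname{tr}(M\tau_n).$$

It therefore suffices to prove $\log Q_n\le8rn^2/T^2$.

*A classical representation.* Let $E_t=T^{-1}\bar\rho^{-1/2}\rho_t\bar\rho^{-1/2}$ and $A_{st}=\operatorname{tr}(\rho_sE_t)$. The matrix $A$ is the Gram matrix of the Hermitian matrices $T^{-1/2}\bar\rho^{-1/4}\rho_t\bar\rho^{-1/4}$, so it is symmetric and positive semidefinite. Its entries are nonnegative, and its rows and columns sum to one. By (15),

$$\sum_{s,t}A_{st}^2\le\sum_t\max_sA_{st}\le\sum_t\|E_t\|\le r. \tag{22}$$

Draw independent pairs $(s_i,t_i)$, each equal to $(s,t)$ with probability $A_{st}/T$. Let $S_j=\{s_1,\dots,s_j\}$ and $U_j=\{t_1,\dots,t_j\}$, and let $D_j$ be the event $|S_j|=|U_j|=j$. Expanding (2) gives

$$Q_j=\Big(\frac{T^j}{(T)_j}\Big)^2\Pr(D_j). \tag{23}$$

Write $A(S,U)=\sum_{s\in S,\,t\in U}A_{st}$ and $W_j=A(S_j^c,U_j^c)$. On $D_j$, we have $W_j=T-2j+A(S_j,U_j)$. Thus, whenever $\Pr(D_j)>0$,

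$$p_j:=\Pr(D_{j+1}\mid D_j)=\frac{\mathbb E[W_j\mid D_j]}T=1-\frac{2j}T+\frac{\mathbb E[A(S_j,U_j)\mid D_j]}T. \tag{24}$$

*A lower bound on $p_j$.* The matrix $B=A-\mathbf1\mathbf1^\top/T$ is positive semidefinite, since $\mathbf1$ is an eigenvector of $A$ with eigenvalue one. Consider two kernels on ordered $j$-tuples of distinct indices:

$$\prod_{i=1}^jA_{s_it_i}\qquad\text{and}\qquad\mathbf1_{S_j}^\top B\,\mathbf1_{U_j}=A(S_j,U_j)-j^2/T.$$

Both are positive semidefinite. By the Schur product theorem, the sum of their product over all pairs of tuples is nonnegative. This says that $\mathbb E[A(S_j,U_j)\mid D_j]\ge j^2/T$, and hence

$$p_j\ge(1-j/T)^2. \tag{25}$$

By induction from $p_0=1$, every $D_j$ with $j\le T$ has positive probability.

*An upper bound on $p_j$.* Let $1\le j\le T/2$ and $m=T-j+1$. Define $h(s)=\sum_{t\notin U_{j-1}}A_{st}$. Given the first $j-1$ pairs, and on $D_{j-1}$, the conditional expectation of $h(s_j)1_{D_j}$ is

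$$\frac1T\sum_{s\notin S_{j-1}}h(s)^2\ge\frac{W_{j-1}^2}{Tm},$$

by the Cauchy–Schwarz inequality. Average given $D_{j-1}$, apply Jensen's inequality, and divide by $p_{j-1}$. With (25), this gives

$$\mathbb E[h(s_j)\mid D_j]\ge\frac{Tp_{j-1}}m\ge\frac mT.$$

Since $(s_j,t_j)$ is independent of $D_{j-1}\supseteq D_j$, (22) and (25) also give

$$\mathbb E[A_{s_jt_j}\mid D_j]\le\frac{\mathbb E[A_{s_jt_j}]}{p_{j-1}}\le\frac{4r}T.$$

The first $j$ pairs are exchangeable given $D_j$. Therefore

$$\mathbb E[A(S_j,U_j)\mid D_j]=j\,\mathbb E[1-h(s_j)+A_{s_jt_j}\mid D_j]\le\frac{j(j-1)+4rj}T.$$

Substitution into (24) shows that $p_j\le(1-j/T)^2+4rj/T^2$. By (23),

$$\frac{Q_{j+1}}{Q_j}=\frac{p_j}{(1-j/T)^2}\le1+\frac{16rj}{T^2}.$$

Since $Q_1=1$, multiplying over $j=1,\dots,n-1$ gives $\log Q_n\le8rn^2/T^2$. $\square$

### B.7 Proof of Corollary 8

The first inequality holds because the sources may be identical. For the second, repeat an optimal test for identical copies an odd number $k$ of times and take the majority. Its error is at most $(4\delta(1-\delta))^{k/2}$. For an absolute constant $k$, this is at most $\delta^4$ for all $\delta\le1/3$.

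The resulting test uses $n=kn^*(\delta)$ copies. Choose $T=\lceil2(1+\sqrt{r/L})n\rceil$, so that $n\le T/2$ and $4rn^2/T^2\le L$. By Theorem 7, its error on a random selection of $n$ systems is at most $e^L\delta^2=\delta$.

For sharpness, consider diagonal states on $\mathbb C^r$, and test the uniform distribution against distributions at total variation distance at least $1/2$ from it. Diakonikolas et al. (2018) show that $n^*(\delta)\le C(\sqrt{rL}+L)$.

As observed by Garg et al. (2023), this problem needs linearly many sources when each supplies one draw. To see this, let $T\le r/2$. Compare $T$ uniform sources with $T$ point masses placed at independent uniform locations. The observed sequences have the same law. The average is uniform in the first case, and is always at distance at least $1/2$ from uniform in the second. Thus $T^*(\delta)>r/2$.

For $L\le r$, the ratio $T^*(\delta)/n^*(\delta)$ is therefore at least a constant times $\sqrt{r/L}$. For $L>r$, it suffices that the ratio is at least one. $\square$

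### B.8 Proof of Theorem 9

Let $J(\Phi)$ be the normalized Choi state of a channel $\Phi$. The map $\Phi\mapsto J(\Phi)$ is linear, and the rank of $J(\Phi)$ is the Kraus rank of $\Phi$.

*Part (i).* Fix the algorithm and an event. There is an operator $M\succeq0$ such that, when the queries are answered by channels $\Psi_1,\dots,\Psi_n$, the event has probability

$$\operatorname{tr}\big(M\,J(\Psi_1)\otimes\cdots\otimes J(\Psi_n)\big)$$

(Gutoski and Watrous, 2007; Chiribella et al., 2009). Indeed, after the algorithm is purified, this probability is a sum of squared norms, one for each choice of Kraus operators of the $\Psi_i$. Each vector in that sum is a fixed linear function of the tensor product of the vectorized Kraus operators.

Average this expression over the random choice of channels, and apply (3) to the states $J(\Phi_t)$. This proves (i).

*Part (ii).* Apply each channel to half of a maximally entangled state. This produces model (1) with $\rho_t=J(\Phi_t)$ and $d=d_1d_2$. Run Steps 1–3 of Section 3, and reshape $\sqrt{d_1}\,Y$ into a $(d_2r)\times d_1$ matrix $\hat V$. Define

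$$\hat\Phi(\cdot)=\operatorname{tr}_{\mathbb C^r}\big(\hat V\,\cdot\,\hat V^\dagger\big).$$

First suppose that Steps 2 and 3 receive $J(\bar\Phi)^{\otimes n}$. The same reshaping turns $\sqrt{d_1}\,X$ in Lemma 4 into a Stinespring isometry $V$ of $\bar\Phi$. In particular, $d_1\le d_2r$. Moreover,

$$\hat V-V=n^{-1/2}\big(\zeta V+\sqrt{d_1}\,Z'\big),$$

where $Z'$ is a $(d_2r)\times d_1$ standard Gaussian matrix. By Lemma 4 and (20), with probability at least $1-7^{-r}\delta$,

$$\|\hat V-V\|\le\eta:=C\sqrt{\frac{rd_1d_2+d_1L}{T}}.$$

On this event,

$$\|\hat\Phi-\bar\Phi\|_\diamond\le\|\hat V-V\|\big(\|\hat V\|+\|V\|\big)\le\eta(2+\eta).$$

By Corollary 2, the bound $\|\hat\Phi-\bar\Phi\|_\diamond\le\eta(2+\eta)$ holds for the non-identical channels with probability at least $1-\delta$. Replacing $\hat\Phi$ by a nearest channel in diamond norm at most doubles the error. For a sufficiently large constant in the condition on $T$, we have $\eta\le\varepsilon/6$, and the error is at most $\varepsilon$. $\square$
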